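# Robust Safe Sets Inside the Convex Hull of Noisy Trajectories of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method for building robust safe sets from the states visited by a noisy linear system is presented. The data are $m$ iterations of duration $T$, generated by arbitrary causal controllers that robustly satisfy compact convex constraints. The disturbances are i.i.d., zero mean, bounded and nondegenerate. The convex hull of such data is in general not invariant. We show that it contains a robust tube, obtained by restricting the interpolation multipliers to a permutohedron with harmonic weights. The associated policy is a linear program that uses neither the model nor the original controllers. With high probability over the data, it withstands every disturbance sequence with values in an explicit set, determined by the noise distribution, by $\log m$ and by the spread of the iterations. For every dimension and noise distribution, this set is exactly optimal in a regime where the spread grows like $\log m$, among controllers confined to the hull of the stored state-input pairs. For a fixed noise distribution, spread and constraint set, $O(\log T)$ iterations suffice to withstand the entire disturbance support, if the tube may be dilated by a fixed factor larger than one.

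## I. Introduction

Learning Model Predictive Control (LMPC) builds its terminal set from earlier executions of a task [1], [2]. For a deterministic linear system, the convex hull of completed trajectories is control invariant, and interpolating the stored inputs gives a safe policy. Rosolia, Zhang and Borrelli [1, Sec. III] observe that this fails under additive disturbances. They therefore store, with each visited state, the vertices of the reachable sets predicted by the controller. This requires the model, the disturbance support and the predicted policy, and the number of vertices is exponential in the prediction horizon. Predicted tubes are also stored in [3].

Sampling has been used to avoid this enumeration. In [4] the reachable sets are replaced by hulls of roll-outs. The resulting set is not invariant, and the probability of leaving it is estimated by simulation. The authors of [5] prove that a padded hull of samples covers the reachable set of a Lipschitz map. Their sample size depends on a covering number of the uncertainty, which for disturbance sequences is exponential in the duration.

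Invariant sets have also been computed by designing against the models consistent with the data [6]–[8]. Other works use the data directly. Demonstrations are combined into a stabilizing controller in [9], and a convex-geometric model-free controller for fully actuated systems is given in [10]. Noise injection is shown in [11] to limit the expected error in imitating smooth, stabilizing experts.

In this paper we ask *how much worst-case robustness is already present in the visited states*. We consider i.i.d., zero-mean, bounded, nondegenerate disturbances and robustly safe controllers, and we construct a tube and a policy from the stored states and inputs. We show that:

*i)* With high probability, the tube is invariant for an explicit disturbance set. For a scalar system whose iterations stay in a band of width $R$, its upper endpoint is $\Lambda(s)/s-\epsilon$, where $s=\log(1+m/k)/R$. Here $\Lambda$ is the cumulant generating function of the noise, and $k$ is of order $\epsilon^{-2}$ up to logarithms.

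*ii)* A dilation of the tube withstands the full disturbance support after a number of iterations logarithmic in $T$. It is safe when the data satisfy the constraints with corresponding slack.

*iii)* For fixed noise and $m$ above a threshold nearly linear in $T$, a margin of order $\min\{1,\sqrt{\log(m/k)/T}\}$ holds whatever the spread.

*iv)* For controllers confined to the hull of the state-input data, the set in *i)* is asymptotically exact in every dimension, in a regime where the spread grows like $\log m$.

Compared with [1], nothing is predicted or enumerated. Compared with [4], [5] and [11], the guarantee covers all disturbance sequences in a set and assumes no regularity of the controllers. Compared with [6]–[8], no model set is formed, and the data need not determine the model.

Several ingredients are classical. Our polytopes are weighted-mean trimmed regions [12], also used as uncertainty sets in [13]. The policy is a form of vertex control [14]. The proofs use the variational formula of [15] and an exponential bound for reflected random walks in the manner of [16]. The relation between cumulant generating functions and hulls of independent random points goes back to [17]. To our knowledge, the invariance produced by harmonic weights, and its optimality, are new.

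Sections II–IV give the background, the obstacle and the problem formulation. Section V describes the design, Section VI its properties and Section VII the converse results. Section VIII works out two examples.

## II. Technical Background

For a compact convex set $\mathcal S\subset\mathbb R^n$, we denote the support function and the width by
$$s_{\mathcal S}(\theta)=\max_{x\in\mathcal S}\theta^\top x,\qquad r_{\mathcal S}(\theta)=s_{\mathcal S}(\theta)+s_{\mathcal S}(-\theta).$$

**Definition 1 (Robust Control Invariant Set).** A set $\mathcal C\subseteq\mathcal X$ is robust control invariant for the disturbance set $\mathcal V$ if for each $x\in\mathcal C$ there is $u\in\mathcal U$ with $Ax+Bu+\mathcal V\subseteq\mathcal C$.

**Definition 2 (Permutohedron).** The permutohedron of a vector $a$ with $a_1\ge\dots\ge a_m$ is the convex hull of all permutations of $a$.

By Birkhoff's theorem, it consists of the vectors $\Pi a$ with $\Pi$ doubly stochastic. By the rearrangement inequality, its support function at $z$ is $\sum_i a_iz_{(i)}$, where $z_{(1)}\ge\dots\ge z_{(m)}$ are the sorted entries of $z$.

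**Definition 3 (Tail Function).** For a compactly supported measure of mass $m$ on $\mathbb R$, the tail function $N(z)$ is the mass of $(z,\infty)$. The tail function of $m$ numbers counts those larger than $z$.

## III. Invariant Sets From Visited States

The following example shows why the multipliers must be chosen with care. Let $x_{t+1}=x_t+u_t+w_t$, with $w_t$ uniform on $[-\frac12,\frac12]$. Suppose that $q$ iterations start at $2$, the others start at $0$, and all stored inputs vanish. Consider the convex combinations whose multipliers are at most $1/q$. For $q=1$ this is the ordinary hull.

At time $0$ these combinations include the state $2$, whose nominal successor is again $2$. At time $1$ they extend only to $2$ plus the average of $q$ disturbances. Thus, with probability $1/2$, invariance fails even for the zero disturbance, regardless of $m$. Neither the hull nor a flat bound on the multipliers is enough. We will instead bound the total weight of any $i$ iterations by a logarithmic function of $i$.

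## IV. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathcal X\subset\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^d,\tag{1}$$
where $\mathcal X$ and $\mathcal U$ are compact and convex. We store the states $x_t^j$, $0\le t\le T$, and the inputs $u_t^j$, $0\le t<T$, of iterations $j=1,\dots,m$. We write $y_t^j=Ax_t^j+Bu_t^j$ for the nominal successors, which are not observed.

**Assumption 1.** The disturbance distribution $\mu$ has zero mean and compact support. The convex hull $\mathcal W$ of the support has nonempty interior.

Let $\|\cdot\|$ be the norm with unit ball $\mathcal B=\mathcal W-\mathcal W$, and let $\Theta=\{\theta:r_{\mathcal W}(\theta)=1\}$ be the dual unit sphere. For $w\sim\mu$, define
$$\Lambda(\theta)=\log\mathbb E\,e^{\theta^\top w},\qquad \sigma^2=\min_{\theta\in\Theta}\mathbb E(\theta^\top w)^2>0 .$$

**Assumption 2.** Each $w_t^j$ has distribution $\mu$. It is independent of everything generated before it, including the earlier iterations and the states and inputs of iteration $j$ up to time $t$.

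**Assumption 3.** Almost surely, $x_t^j\in\mathcal X$, $u_t^j\in\mathcal U$ and
$$y_t^j+\mathcal W\subseteq\mathcal X\cap(c_{t+1}+\mathcal E)\qquad\text{for all }t<T\text{ and all }j,$$
for some points $c_t$ and a compact convex set $\mathcal E$, called the *spread*. Moreover, $\mathcal X\subseteq D\mathcal B$ with $D\ge1$.

**Remark 1.** The controllers may be discontinuous or randomized, and may be updated between iterations. Any robustly safe controller, such as the LMPC of [1], satisfies Assumption 3 with $\mathcal E=\mathcal X$. A smaller $\mathcal E$ expresses that the iterations stay close to one another.

Our objective is a policy, computed from the stored data, that keeps the system in their convex hull for as large a disturbance set as possible. Probabilities refer only to the collection of the data. Afterwards, the disturbance may be chosen by an adversary who knows the data.

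## V. Control Design

### A. Admissible Multipliers

Fix $\epsilon,\delta\in(0,1)$ and choose a real number $k$ such that
$$k\ge\frac{25}{\epsilon^2}\Big[(n+1)\log\frac{15D}{\epsilon}+\log\frac T\delta\Big],\qquad L:=\log\Big(1+\frac mk\Big)\ge1 .\tag{2}$$
Define
$$f(N)=\frac{\log(1+N/k)}{L},\qquad a_i=f(i)-f(i-1),\quad i=1,\dots,m .$$
The weights $a_i$ are positive, decreasing and sum to one. They are approximately $1/(L(k+i))$. Let $\mathcal P$ be their permutohedron, and for $g\ge0$ set
$$\mathcal P(g)=(1-g)\frac{\mathbf 1}{m}+g\,\mathcal P .$$
Since $\mathbf 1/m\in\mathcal P$, these sets increase with $g$. For $g\le1$ they lie in the unit simplex.

### B. Safe Sets and Safe Policy

Let $\mathbf X_t$, $\mathbf U_t$ and $\mathbf Y_t$ be the matrices with columns $x_t^j$, $u_t^j$ and $y_t^j$. Let $\bar x_t$ and $\bar y_t$ be the column averages of $\mathbf X_t$ and $\mathbf Y_t$. We define
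$$\mathcal S_t(g)=\mathbf X_t\mathcal P(g),\qquad \mathcal Z_t(g)=\{(\mathbf X_t\lambda,\mathbf U_t\lambda):\lambda\in\mathcal P(g)\}.$$
If all iterations start from the same state, that state belongs to $\mathcal S_0(g)$ for every $g\geq 0$.

At time $t$ and state $x$, the safe policy solves
$$\min_{g\ge0,\ \lambda}\ g\quad\text{s.t.}\quad \mathbf X_t\lambda=x,\quad\lambda\in\mathcal P(g),\tag{3}$$
and applies $u=\mathbf U_t\lambda^*$ for any minimizer $\lambda^*$. This is a linear program: write $\lambda=(1-g)\mathbf 1/m+\Pi a$, where $\Pi\ge0$ has all row and column sums equal to $g$. It involves only the data and the number $k$. Note that $x\in\mathcal S_t(g)$ implies $\lambda^*\in\mathcal P(g)$.

### C. Effect of the Disturbance

For a tail function $N$ of mass $m$, let
$$\Phi(N)=z_0+\int_{z_0}^\infty f(N(z))\,dz,$$
where $z_0$ is any point below the support. Fix $t<T$ and $\theta\in\Theta$. Let $N^y$ and $N^+$ be the tail functions of $(\theta^\top y_t^j)_j$ and $(\theta^\top x_{t+1}^j)_j$. Summation by parts and the rearrangement inequality give
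$$\Phi(N^y)=s_{\mathbf Y_t\mathcal P}(\theta),\qquad\Phi(N^+)=s_{\mathcal S_{t+1}(1)}(\theta).\tag{4}$$
We compare both with the smoothed tail function
$$\bar N(z)=\mathbb E\,N^y(z-\xi),\qquad \xi=\theta^\top w,$$
where the expectation is over a fresh disturbance $w\sim\mu$ and the data are held fixed.

**Proposition 1.** Let Assumptions 1–3 and (2) hold. There is an event $\Omega$ of probability at least $1-\delta$ on which, for all $t<T$ and $\theta\in\Theta$,
$$\Phi(N^+)\ge\Phi(\bar N)-\epsilon,\qquad\|\bar x_{t+1}-\bar y_t\|\le\epsilon .$$

The next proposition shows that smoothing pushes the set outward in every direction, whatever the arrangement of the data. Define
$$\gamma(\theta)=\frac{r_{\mathcal E}(\theta)}{L}\,\Lambda\Big(\frac{L\,\theta}{r_{\mathcal E}(\theta)}\Big).\tag{5}$$

**Proposition 2.** Let Assumptions 1 and 3 hold, and let $t<T$ and $\theta\in\Theta$.

(a) We have $\Phi(\bar N)\ge\Phi(N^y)+\gamma(\theta)$. Moreover,
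$$\gamma(\theta)\ge\frac{\sigma^2}{2}\min\Big\{1,\frac{L}{2r_{\mathcal E}(\theta)}\Big\}.$$

(b) If $L\ge4$ and $0\le b\le\sigma^2$, then with $H=\Phi(N^y)-\theta^\top\bar y_t$,
$$\Phi(\bar N)\ge\Phi(N^y)+\frac b4-\frac{5b^2}{\sigma^2L}H .$$

Both propositions are proved in the Appendix.

## VI. Properties

### A. Robust Invariance and Performance

For $g>0$, define the disturbance set
$$\mathcal V(g)=\big\{w:\ \theta^\top w\le g\,\gamma(\theta)-\epsilon\max\{1,2g-1\}\ \text{ for all }\theta\in\Theta\big\}.$$
The set $\mathcal V(1)$ contains a neighborhood of the origin when $\epsilon<\min_\Theta\gamma$.

**Theorem 1.** Let Assumptions 1–3 and (2) hold. On $\Omega$, for all $g>0$, $t<T$ and $\lambda\in\mathcal P(g)$,
$$A\mathbf X_t\lambda+B\mathbf U_t\lambda+\mathcal V(g)\subseteq\mathcal S_{t+1}(g).\tag{6}$$
Hence, if $x_0\in\mathcal S_0(g)$ and $w_t\in\mathcal V(g)$ for all $t$, the closed loop of (1) and (3) satisfies $(x_t,u_t)\in\mathcal Z_t(g)$ for $t<T$ and $x_T\in\mathcal S_T(g)$. If also $g\le1$, the constraints hold, and every convex stage cost $h$ satisfies
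$$\sum_{t<T}h(x_t,u_t)\le\frac{1-g}{m}\sum_{j}\sum_{t<T}h(x_t^j,u_t^j)+g\sum_{t<T}\max_jh(x_t^j,u_t^j).\tag{7}$$

*Proof:* Let $w\in\mathcal V(g)$ and $\theta\in\Theta$. By (4) and Propositions 1 and 2(a),
$$\begin{aligned}
\theta^\top(\mathbf Y_t\lambda+w)&\le(1-g)\theta^\top\bar y_t+g\,\Phi(N^y)+\theta^\top w\\
&\le(1-g)\theta^\top\bar x_{t+1}+|1-g|\epsilon+g\big(\Phi(N^+)+\epsilon-\gamma(\theta)\big)+\theta^\top w\\
&\le s_{\mathcal S_{t+1}(g)}(\theta).
\end{aligned}$$
The last step uses $|1-g|+g=\max\{1,2g-1\}$. Since $\mathbf Y_t=A\mathbf X_t+B\mathbf U_t$, this proves (6). The closed-loop statement follows by induction on $t$.

For $g\le1$, each pair $(x_t,u_t)$ is a convex combination of stored pairs, so it satisfies the constraints. Its multipliers have the form $(1-g)\mathbf 1/m+g\lambda'$ with $\lambda'$ in the simplex, and Jensen's inequality gives (7). ∎

For the certainty equivalent system, that is for $w_t=0$, one may take $g=\epsilon/\min_\Theta\gamma$ when this is at most one. Then (7) bounds its cost by the average stored cost plus a term proportional to $g$.

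**Corollary 1.** In the setting of Theorem 1, let $\mathcal O\subseteq\mathcal X$ be convex, with $K\mathcal O\subseteq\mathcal U$ and $(A+BK)\mathcal O+\mathcal W\subseteq\mathcal O$. Suppose that
$$\mathcal Z_t(g)\subseteq\mathcal X\times\mathcal U\ \text{ for }t<T,\qquad\mathcal S_T(g)\subseteq\mathcal O.\tag{8}$$
Then, on $\Omega$, the set $\mathcal{CS}(g)=\mathrm{Conv}\big(\mathcal O\cup\bigcup_{t<T}\mathcal S_t(g)\big)$ is robust control invariant for $\mathcal V(g)\cap\mathcal W$.

*Proof:* Write $x\in\mathcal{CS}(g)$ as a convex combination of points $\mathbf X_t\lambda_t$ and a point $o\in\mathcal O$. Apply the same combination of the inputs $\mathbf U_t\lambda_t$ and $Ko$, and use (6), (8) and linearity. ∎

For $g=1$, condition (8) holds whenever the iterations end in $\mathcal O$. The set $\mathcal{CS}(1)$ then lies in the hull of $\mathcal O$ and the visited states, which is the non-invariant set discussed in [1].

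Neither repetition nor a terminal set is essential, as the next result shows.

**Corollary 2.** Let $x_0,\dots,x_m$ be a single trajectory whose $m$ transitions, read as iterations with $T=1$, satisfy Assumptions 1–3 with $\mathcal E=\mathcal X$. Let (2) hold and $k\ge2D/\epsilon$. With probability at least $1-\delta$, the set $\mathcal S=[x_0,\dots,x_{m-1}]\,\mathcal P$ is robust control invariant for
$$\{w:\theta^\top w\le\gamma(\theta)-2\epsilon\ \text{ for all }\theta\in\Theta\}.$$

*Proof:* Up to a permutation, $[x_1,\dots,x_m]$ differs from $[x_0,\dots,x_{m-1}]$ in one column, by a vector of norm at most $2D$. Every multiplier in $\mathcal P$ is at most $a_1\le1/k$. Hence $\mathcal S_1(1)\subseteq\mathcal S+\epsilon\mathcal B$. For $w$ in the stated set we have $w+\epsilon\mathcal B\subseteq\mathcal V(1)$, so (6) gives $\mathbf Y_0\lambda+w+\epsilon\mathcal B\subseteq\mathcal S+\epsilon\mathcal B$ for all $\lambda\in\mathcal P$. Comparing support functions yields $\mathbf Y_0\lambda+w\in\mathcal S$. ∎

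### B. The Full Disturbance Set

**Corollary 3.** For every $\mu$ as in Assumption 1, every spread $\mathcal E$ and every $g>1$, there are $\epsilon\in(0,1)$ and $L_0\ge1$, depending only on $(\mu,\mathcal E,g)$, such that $\mathcal W\subseteq\mathcal V(g)$ whenever $L\ge L_0$. Thus, under Assumptions 1–3,
$$m=O\big(\log(2TD/\delta)\big)$$
iterations suffice for (6) to hold for all $w\in\mathcal W$ with probability at least $1-\delta$. The implied constant depends only on $(\mu,\mathcal E,g)$.

*Proof:* Let $s_0=\min_\Theta s_{\mathcal W}$, which is positive, and let $\epsilon=(g-1)s_0/(4g-2)$. As $L\to\infty$, the continuous functions $\gamma$ increase to $s_{\mathcal W}$ on $\Theta$. The convergence is uniform by Dini's theorem. Choose $L_0$ such that $g(s_{\mathcal W}-\gamma)\le(g-1)s_0/2$ for $L\ge L_0$. Then
$$g\gamma-(2g-1)\epsilon\ge g\,s_{\mathcal W}-(g-1)s_0\ge s_{\mathcal W}.$$
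Finally, take equality in the first condition of (2) and $m\ge e^{L_0}k$. ∎

**Remark 2.** For $g>1$, condition (8) requires slack. Suppose that $\mathcal X$, $\mathcal U$ and $\mathcal O$ are symmetric about the origin. It then suffices that the stored pairs lie in $(2g-1)^{-1}(\mathcal X\times\mathcal U)$ and the final states in $(2g-1)^{-1}\mathcal O$. In that case $\mathcal{CS}(g)$ is robust control invariant for all of $\mathcal W$, although the data need not contain any sequence close to a worst case.

### C. A Bound Independent of the Spread

**Theorem 2.** Let Assumptions 1–3 and (2) hold, with $L\ge4$. On $\Omega$, suppose that $x_0\in\mathcal S_0(1/2)$ and
$$\|w_t\|\le\frac\sigma8\min\Big\{\sigma,\sqrt{\frac{L}{10T}}\Big\}-\epsilon\qquad\text{for all }t<T .$$
Then the closed loop of (1) and (3) satisfies $(x_t,u_t)\in\mathcal Z_t(1)$ for $t<T$ and $x_T\in\mathcal S_T(1)$.

*Proof:* Let $b=\sigma\min\{\sigma,\sqrt{L/(10T)}\}$ and $\eta=5b^2/(\sigma^2L)\le1/(2T)$. The numbers $g_t=(1-\eta)^{T-t}$ lie in $[1/2,1]$, so $x_0\in\mathcal S_0(g_0)$.

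Assume that $x_t\in\mathcal S_t(g_t)$. For $\theta\in\Theta$ we then have
$$\theta^\top x_{t+1}\le\theta^\top\bar y_t+g_tH+b/8-\epsilon .$$
On the other hand, Propositions 1 and 2(b) give
$$\begin{aligned}
s_{\mathcal S_{t+1}(g_{t+1})}(\theta)&\ge(1-g_{t+1})(\theta^\top\bar y_t-\epsilon)+g_{t+1}\big(\theta^\top\bar y_t+(1-\eta)H+b/4-\epsilon\big)\\
&\ge\theta^\top\bar y_t+g_tH+b/8-\epsilon .
\end{aligned}$$
Hence $x_{t+1}\in\mathcal S_{t+1}(g_{t+1})$, and the claim follows by induction. ∎

## VII. Limits of Interpolation

This section bounds the robustness of any controller whose state-input pairs stay in the hull of the data. The bounds hold even if the controller knows the model and the future disturbance.

**Theorem 3.** Let Assumption 1 hold, let $T\ge2$, and set $\ell=\log(mT^2/\delta)$. Suppose that $p_0+\mathcal W$ and $p_1+\mathcal W$ lie in $\mathcal E$, and that $\theta\in\mathbb R^n$ satisfies $\theta^\top(p_1-p_0)\ge\ell$. Set $C=\ell+s_{\mathcal W}(\theta)$.

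Take $A=B=I$, $K=-I$ and $\mathcal O=\mathcal W$. There are an initial state $x_S$ and a controller that robustly steers $x_S$ to $\mathcal O$ in $T$ steps, and that satisfies Assumption 3 with spread $\mathcal E$ for sufficiently large $\mathcal X$ and $\mathcal U$, with the following property. With probability at least $1-\delta$ over $m$ independent iterations, every trajectory from $x_S$ under a constant disturbance $v$ satisfies:

(a) If, for each $t<T$, the pair $(x_t,u_t)$ lies in the hull of the pairs stored at time $t$, then
$$\theta^\top v\le\Lambda(\theta)+\frac{C}{T-1}.$$

(b) If, for all $t\ge0$, the pair $(x_t,u_t)$ lies in the hull of all stored pairs and of $\{(x,Kx):x\in\mathcal O\}$, then
$$\theta^\top v\le\Lambda(\theta)+\frac{2C}{\sqrt{T-1}}.$$

*Proof:* Let $p=(p_1-p_0)/\theta^\top(p_1-p_0)$, so that $\theta^\top p=1$. Let $\nu=C/\sqrt{T-1}$, and define the reference $x_t^r=(T-1-t)\nu p$ for $t\le T-1$. Set $x_S=x_0^r$ and
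$$\zeta_t=\theta^\top(x_t-x_t^r)-\Lambda(\theta).$$
Denote by $[\,\cdot\,]$ the projection onto $[0,\ell]$. The controller is
$$u_t=-x_t+x^r_{t+1}+[\zeta_t]\,p\quad(t\le T-2),\qquad u_{T-1}=-x_{T-1}.$$
By convexity, $p_0+zp+\mathcal W\subseteq\mathcal E$ for $z\in[0,\ell]$. Thus the spread is $\mathcal E$. All trajectories are bounded and end in $\mathcal O$.

We have $\zeta_0\le0$ and $\zeta_{t+1}=[\zeta_t]+\theta^\top w_t-\Lambda(\theta)$ for $t\le T-2$. Therefore $\mathbb Ee^{\zeta_{t+1}}\le1+\mathbb Ee^{\zeta_t}$, and so $\mathbb Ee^{\zeta_t}\le T$ for $t\le T-1$. By Markov's inequality and a union bound, with probability at least $1-mT^2e^{-\ell}=1-\delta$ we have $\zeta_t^j\le\ell$ for all $j$ and all $t\le T-1$. On this event $[\zeta_t^j]\ge\zeta_t^j$. Since $\Lambda\le s_{\mathcal W}$, we obtain
$$\theta^\top(x_t^j-x_t^r)\le C\quad(t\le T-1),\qquad\theta^\top u_t^j\ge-\Lambda(\theta)-\nu\quad(t\le T-2).\tag{9}$$

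In case (a), the trajectory inherits (9). By the second inequality, $\theta^\top(x_t-x_t^r)$ starts at zero and grows by at least $\theta^\top v-\Lambda(\theta)$ in each of the first $T-1$ steps. The first inequality, at time $T-1$, gives the claim.

For (b), let $z_S=\theta^\top x_S=C\sqrt{T-1}$. The pairs stored before time $T-1$ satisfy $\theta^\top x\le z_S+C$ and $\theta^\top u\ge-\Lambda(\theta)-\nu$. The remaining generators of the hull satisfy $\theta^\top x\le C$ and $\theta^\top u\ge-C$.

Consider a convex combination with weight $\beta$ on this second group. It has $\theta^\top x\le(1-\beta)z_S+C$. If $\theta^\top x\ge z_S$, then $\beta\le1/\sqrt{T-1}$, and so
$$\theta^\top u\ge-\Lambda(\theta)-\frac{2C}{\sqrt{T-1}} .$$
If $v$ violated the bound in (b), then $\theta^\top x_t$ would increase from $z_S$ by at least a fixed positive amount at every step. This is impossible in a bounded hull. ∎

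Theorems 1 and 3 meet in the following limit.

**Corollary 4.** Fix $\mu$ as in Assumption 1 and a compact convex set $\mathcal E_0$ with nonempty interior. Let
$$\mathcal E=(\log m)\,\mathcal E_0,\qquad T=\lceil\log^3m\rceil,\qquad D=\log^3m,\qquad\epsilon=\delta=1/\log m,$$
and take equality in the first condition of (2). Define
$$\mathcal V_\infty=\{v:\ \theta^\top v\le\Lambda(\theta)\ \text{ whenever }r_{\mathcal E_0}(\theta)=1\}.$$

(a) Every compact subset of the interior of $\mathcal V_\infty$ lies in $\mathcal V(1)$ for all large $m$.

(b) For every $v\notin\mathcal V_\infty$ and all large $m$, there are a system and a controller satisfying Assumptions 1–3 for which the following holds with probability at least $1-\delta$. No input sequence keeps the system, started from the common initial state under the constant disturbance $v$, in the hull of Theorem 3(b).

*Proof:* Here $k$ is polylogarithmic in $m$, so $L/\log m\to1$ and $\ell/\log m\to1$. Therefore $\gamma(\theta)\to r_{\mathcal E_0}(\theta)\Lambda(\theta/r_{\mathcal E_0}(\theta))$ uniformly on $\Theta$. Together with $\epsilon\to0$, this proves (a).

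If $v\notin\mathcal V_\infty$, then by continuity there is $\theta$ with $r_{\mathcal E_0}(\theta)>1$ and $\theta^\top v>\Lambda(\theta)$. Choose interior points $p_0',p_1'$ of $\mathcal E_0$ with $\theta^\top(p_1'-p_0')>1$. For large $m$, the points $p_i=(\log m)p_i'$ satisfy the hypotheses of Theorem 3. The reachable states in that construction have norm $O(\log^{5/2}m)$, so we may take $\mathcal X=D\mathcal B$. Since $C/\sqrt{T-1}\to0$, part (b) follows. ∎

## VIII. Examples

### A. Disturbances on the Vertices of a Polytope

Let $\mathcal W$ be a symmetric polytope with $l$ vertices, let $\mu$ be uniform on them, and let $\mathcal E=\varrho\mathcal W$. On $\Theta$ we have $s_{\mathcal W}=1/2$ and $r_{\mathcal E}=\varrho$, so
$$\gamma\ge\frac12-\frac{\varrho\log l}{L}.$$
Given $\alpha\in(0,1)$, take $\epsilon=(1-\alpha)/4$. Then $\alpha\mathcal W\subseteq\mathcal V(1)$ as soon as
$$m\ge k\,l^{\,4\varrho/(1-\alpha)} .$$
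In [1] the exponent of $l$ is set by the prediction horizon. Here it is set by the spread and the accuracy, and the duration enters only through the term $\log T$ in $k$.

### B. Scalar Systems

Let $\mathcal W=[-\frac12,\frac12]$, let $\mathcal E$ be an interval of length $R\ge2$, let $T\ge2$, and let all iterations start from the same state. For $L\ge4$, Theorems 1 and 2 show that policy (3) withstands the amplitude
$$\max\Big\{\frac{\sigma^2}{2}\min\Big\{1,\frac{L}{2R}\Big\},\ \frac\sigma8\min\Big\{\sigma,\sqrt{\frac L{10T}}\Big\}\Big\}-\epsilon .$$
Conversely, Hoeffding's lemma gives $\Lambda(\theta)\le\theta^2/8$. Applying Theorem 3(a) with $\theta=\max\{\ell/(R-1),\sqrt{\ell/(T-1)}\}$ bounds the amplitude by
$$\frac{\ell}{8(R-1)}+2\sqrt{\frac{\ell}{T-1}} .$$

Take $D=2R\sqrt T$, which accommodates that construction, and let $\epsilon$ be a small multiple of $T^{-1/2}$. Then $L$ and $\ell$ are both of order $\log m$ once $m$ exceeds a constant times $(RT/\delta)^3$. In this range, the largest fraction of $\mathcal W$ that can be guaranteed within the time-indexed hulls is of order
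$$\min\Big\{1,\ \frac{\log m}{R}+\sqrt{\frac{\log m}{T}}\Big\},$$
with constants depending only on $\mu$. Policy (3) attains this order.

## IX. Conclusions

We showed that, under bounded i.i.d. nondegenerate disturbances, sufficiently many trajectories of robustly safe controllers contain a robust tube in their convex hull with high probability. Harmonic weights extract this tube without a model. Its margin grows only logarithmically with the number of iterations, and for interpolating controllers this is unavoidable in the worst case. With slack in the constraints, a dilation of the tube covers the full disturbance support. The analysis requires exact state measurements, and we have not optimized the constants in (2).

## X. Appendix

### A. Proof of Proposition 1

For a tail function $N$ of mass $m$, let $F_N(\tau)=\int_\tau^\infty N(z)\,dz$. For $q\in(0,m]$, define as in [15]
$$M_q(N)=\min_\tau\{q\tau+F_N(\tau)\}=qz_0+\int_{z_0}^\infty\min\{N(z),q\}\,dz .$$
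The minimum is attained where $N$ crosses the level $q$. The quantity $M_m(N)/m$ is the mean of the normalized measure. Moving every point of the measure by at most $\beta$ changes $M_q$ by at most $q\beta$.

Let $\omega$ be the positive measure on $(0,m]$ with density $-f''$ and an atom of size $f'(m)$ at $m$. Differentiation shows that $f(N)=\int\min\{N,q\}\,\omega(dq)$ for $N\in[0,m]$. Hence
$$\Phi(N)=\int M_q(N)\,\omega(dq),\qquad\int q\,\omega(dq)=1,\qquad\int\omega(dq)=f'(0)=\frac1{kL}.\tag{10}$$

Let $\beta=\epsilon/5$. Choose a $(\beta/D)$-net of $\Theta$ in the dual norm with at most $(3D/\beta)^n$ points. The grid $\beta\mathbb Z\cap[-D,D+\beta]$ has at most $3D/\beta$ points. Fix $t$, a point $\theta$ of the net and a point $\tau$ of the grid, and set
$$\chi_j=(\theta^\top x_{t+1}^j-\tau)_+-\min_{w\in\mathcal W}\big(\theta^\top(y_t^j+w)-\tau\big)_+ .$$
Since $r_{\mathcal W}(\theta)=1$, we have $0\le\chi_j\le\mathbf 1\{\theta^\top x_{t+1}^j>\tau\}$. Let $\bar\chi_j$ be the conditional mean of $\chi_j$ given everything generated before $w_t^j$. By Assumption 2,
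$$\sum_j(\bar\chi_j-\chi_j)=F_{\bar N}(\tau)-F_{N^+}(\tau).$$

The factor $(1-\beta\chi_j)e^{\beta\bar\chi_j}$ is positive and has conditional mean at most one. The product over $j$ therefore has mean at most one, and by Markov's inequality it is at most $e^{\beta^2k}$ except with probability $e^{-\beta^2k}$. Using $\log(1-s)\ge-s-s^2$ for $0\le s\le1/2$, together with $\sum_j\chi_j^2\le N^+(\tau)$, we obtain
$$F_{\bar N}(\tau)\le F_{N^+}(\tau)+\beta N^+(\tau)+\beta k.\tag{11}$$
By (2), $T(3D/\beta)^{n+1}e^{-\beta^2k}\le\delta$. Let $\Omega$ be the event that (11) holds for all $t$ and all points of the net and the grid.

On $\Omega$, fix $\theta$ in the net and $q\in(0,m]$. Let $\tau^*\in[-D,D]$ be the $\lceil q\rceil$-th largest of the numbers $\theta^\top x_{t+1}^j$. It attains the minimum defining $M_q(N^+)$, and $N^+(\tau^*)\le q$. Applying (11) at a grid point $\tau\in[\tau^*,\tau^*+\beta]$ gives
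$$M_q(\bar N)\le q\tau+F_{\bar N}(\tau)\le M_q(N^+)+2\beta q+\beta k .$$
All points $x_{t+1}^j$ and $y_t^j+w$ with $w\in\mathcal W$ lie in $D\mathcal B$. Replacing an arbitrary $\theta\in\Theta$ by its neighbor in the net thus moves their projections by at most $\beta$. Consequently, for all $\theta\in\Theta$,
$$M_q(\bar N)\le M_q(N^+)+4\beta q+\beta k.\tag{12}$$

Integrating (12) with (10) yields $\Phi(\bar N)\le\Phi(N^+)+4\beta+\beta/L\le\Phi(N^+)+\epsilon$. Finally, $L\ge1$ implies $k\le m$. Taking $q=m$ in (12) gives $\theta^\top(\bar y_t-\bar x_{t+1})\le\epsilon$ for all $\theta\in\Theta$, which is the second claim. ∎

### B. Proof of Proposition 2

We begin with two inequalities. The variable $\xi=\theta^\top w$ has zero mean and takes values in an interval of length one, so $|\xi|\le1$.

For $0\le b\le\sigma^2$, the function $\psi=1+b\xi/\mathbb E\xi^2$ is a probability density with respect to $\mu$. Jensen's inequality under this density, and $\log\psi\le\psi-1$, give for every real $s$
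$$\Lambda(s\theta)\ge\mathbb E[\psi(s\xi-\log\psi)]\ge sb-\frac{b^2}{\sigma^2}.\tag{13}$$

Next, let $G$ be nonincreasing and constant near $\pm\infty$, with total drop $d_G=G(-\infty)-G(\infty)$. Set
$$\Gamma_z=G(z-\xi)-\mathbb E\,G(z-\xi),\qquad\Delta(G)=\int\log\mathbb E\,e^{\Gamma_z}\,dz\ \ge0 .$$
Since $\int[G(z-\xi)-G(z)]\,dz=d_G\,\xi$ and $\mathbb E\xi=0$, we have $\int\Gamma_z\,dz=d_G\,\xi$. Suppose that $\Gamma_z$ vanishes for $z$ outside an interval $I$ of length $R>0$. By convexity of the exponential,
$$\mathbb E\exp\Big(\frac{d_G\,\xi-\Delta(G)}{R}\Big)\le\frac1R\int_I\mathbb E\exp\big(\Gamma_z-\log\mathbb Ee^{\Gamma_z}\big)\,dz=1 .$$
Equivalently,
$$\Delta(G)\ge R\,\Lambda(d_G\,\theta/R).\tag{14}$$

Now take $G=\log(1+N^y/k)$, for which $d_G=L$. The logarithmic form of $f$ is used at this step: $\mathbb E\,e^{G(z-\xi)}=1+\bar N(z)/k$. Therefore
$$L\big(\Phi(\bar N)-\Phi(N^y)\big)=\int\big[\log\mathbb Ee^{G(z-\xi)}-G(z)\big]dz=\Delta(G).\tag{15}$$

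*Part (a).* By Assumption 3, all the numbers $\theta^\top y_t^j+\xi$ lie in $I=\theta^\top(c_{t+1}+\mathcal E)$, an interval of length $R=r_{\mathcal E}(\theta)$. Hence $G(z-\xi)$ equals $L$ for $z$ below $I$ and $0$ for $z$ above $I$. The first claim follows from (14) and (15). For the second, apply (13) with $s=L/R$ and $b=\sigma^2\min\{1,L/(2R)\}$, which gives $\gamma(\theta)\ge b/2$.

*Part (b).* Let $G_1$ be the projection of $G$ onto $[L/4,3L/4]$, and let $G_2=G-G_1$. Both functions are nonincreasing, so $e^{G_1(z-\xi)}$ and $e^{G_2(z-\xi)}$ are nondecreasing in $\xi$ and have nonnegative covariance. Thus
$$\Delta(G)\ge\Delta(G_1)+\Delta(G_2)\ge\Delta(G_1).$$

We have $H=\int[f(N^y)-N^y/m]\,dz$, and the integrand is nonnegative because $f$ is concave. On the interval $J=\{z:L/4<G(z)<3L/4\}$, put $s=G(z)/L$. There
$$f(N^y)-\frac{N^y}{m}=s-\frac{e^{sL}-1}{e^L-1}\ge s-e^{-4(1-s)}\ge\frac15 .$$
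The last inequality holds by concavity, since the values at $s=1/4$ and $s=3/4$ are $1/4-e^{-3}>1/5$ and $3/4-e^{-1}>1/5$. Hence $J$ has length at most $5H$.

The function $G_1$ is constant on each side of $J$, or on each side of a single jump if $J$ is empty. So (14) applies to $G_1$ with $R=5H+1$ and $d_{G_1}=L/2$. Combining it with (13) and (15),
$$\Phi(\bar N)-\Phi(N^y)\ge\frac b2-\frac{(5H+1)\,b^2}{\sigma^2L}\ge\frac b4-\frac{5b^2}{\sigma^2L}H,$$
where the last step uses $b\le\sigma^2$ and $L\ge4$. ∎

## References

[1] U. Rosolia, X. Zhang, and F. Borrelli, "Robust learning model predictive control for linear systems performing iterative tasks," arXiv:1911.09234.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[3] H. Petrenz, J. Köhler, and F. Borrelli, "Robust MPC for uncertain linear systems – combining model adaptation and iterative learning," arXiv:2504.11261.

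[4] U. Rosolia and F. Borrelli, "Sample-based learning model predictive control for linear uncertain systems," in *Proc. IEEE CDC*, 2019.

[5] T. Lew, L. Janson, R. Bonalli, and M. Pavone, "A simple and efficient sampling-based algorithm for general reachability analysis," arXiv:2112.05745.

[6] Y. Chen, H. Peng, J. Grizzle, and N. Ozay, "Data-driven computation of minimal robust control invariant set," in *Proc. IEEE CDC*, 2018.

[7] A. Bisoffi, C. De Persis, and P. Tesi, "Controller design for robust invariance from noisy data," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[8] C. Wang and D. Angeli, "Data-driven synthesis of robust positively invariant sets from noisy data," arXiv:2603.22460.

[9] A. Sultangazin, L. Pannocchi, L. Fraile, and P. Tabuada, "Learning to control from expert demonstrations," arXiv:2203.05012.

[10] D. Ho and J. C. Doyle, "Robust model-free learning and control without prior knowledge," arXiv:2010.00204.

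[11] T. T. Zhang, D. Pfrommer, C. Pan, N. Matni, and M. Simchowitz, "Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control," arXiv:2507.09061.

[12] R. Dyckerhoff and K. Mosler, "Weighted-mean trimming of multivariate data," *J. Multivariate Anal.*, vol. 102, 2011.

[13] D. Bertsimas and D. B. Brown, "Constructing uncertainty sets for robust linear optimization," *Oper. Res.*, vol. 57, 2009.

[14] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[15] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

[16] J. F. C. Kingman, "A martingale inequality in the theory of queues," *Proc. Cambridge Philos. Soc.*, vol. 60, 1964.

[17] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures Algorithms*, vol. 3, 1992.
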